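\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\mcs}{\mathcal S}
\newcommand{\mca}{\mathcal A}
\newcommand{\PP}{\mathfrak P}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\TT}{\mathcal T}
\newcommand{\QQ}{\mathcal Q}
\newcommand{\bpi}{\boldsymbol\pi}
\newcommand{\bs}{\mathbf s}
\newcommand{\ba}{\mathbf a}
\newcommand{\tv}[1]{\lVert #1\rVert}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\diam}{\operatorname{diam}}

\title{Flow-Robust Mean-Field Games:\\ Finite-Player Approximation without Stabilizing Assumptions}
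\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust mean-field games are meant to approximate large multi-agent systems whose transition model is uncertain. For discrete-time games with transition ambiguity, the existing guarantees are conditional: they assume that the worst case of the finite game converges to the mean-field one, or that a continuous equilibrium exists. We remove these hypotheses. Under continuity alone, we identify the limit of the worst-case payoffs, uniformly over all profiles of stationary policies. The limit game always has an equilibrium, which is a distribution over policies, and its equilibria are exactly the limits of approximate Nash equilibria of the finite games. A five-state example shows that a single shared policy does not suffice. For Lipschitz data we prove explicit rates, with the optimal exponent for finitely supported equilibria. When players observe the population, we show that a stationary mean-field equilibrium can fail to exist, which answers a question of Liang, Zhou, Zhuang and Zou. With public randomization, we nevertheless construct one finite-memory strategy that is an $\varepsilon$-Nash equilibrium against arbitrary deviations for all $N\ge\mathrm{poly}(1/\varepsilon)$.
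\end{abstract}

\section{Introduction}

Policies in multi-agent reinforcement learning are usually trained in a simulator, whose dynamics differ from those met after deployment. Robust Markov games \citep{kardes} account for this mismatch by letting each player evaluate a policy under the worst transition law in an uncertainty set. Their size, however, is exponential in the number $N$ of players. Mean-field games (MFGs) \citep{hmc,ll} replace the other players by a distribution, and so lead to a problem that does not depend on $N$. This reduction is useful only if its solution is nearly an equilibrium of the finite game.

\citet{wang} recently proved that a stationary robust mean-field equilibrium (MFE) exists under a continuity assumption. Theorems~3 and~4 of that paper show that its policy is approximately Nash in the $N$-player robust game, provided that the worst-case law of the finite game is close to the mean-field law under every unilateral deviation. This is a hypothesis on the solution of the game that one hoped not to solve. It also cannot simply be deleted \citep[Theorem~2]{wang}: the adversary in the finite game can hurt a player by steering everyone else, whereas the MFE holds the population fixed. This leaves the following question.

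\medskip
\noindent\textit{Is there a mean-field equilibrium that always exists and always yields approximate Nash equilibria of large robust games?}
\medskip

We show that there is. Our contributions are as follows.

\textbf{Formulation and solvability of the limit game.} We let the adversary control the joint flow of policies and states in the population. A \emph{flow-robust equilibrium} is a distribution over stationary policies that is supported on best responses to itself. One exists under the basic assumption of \citet{wang} (Theorem~\ref{thm:exist}).

\textbf{Unconditional approximation of finite-player robust games.} We keep the $N$-player game, the policy class and the Nash criterion of \citet{wang}. With no further assumption, every flow-robust equilibrium yields $o(1)$-Nash profiles, and every limit of $o(1)$-Nash profiles is a flow-robust equilibrium (Theorem~\ref{thm:main}). In particular, we obtain a necessary and sufficient condition for a stationary robust MFE to be asymptotically Nash. Distributions over policies are unavoidable (Theorem~\ref{thm:sym}). For Lipschitz data we derive rates from the model constants, and we prove a lower bound with matching exponent (Theorem~\ref{thm:rate}).

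\textbf{Players who observe the population.} \citet{liang} ask whether their population-dependent stationary equilibria always exist. They do not (Proposition~\ref{prop:none}). We show that a public random signal gives approximate equilibria that do not depend on $N$ and withstand fully informed deviations. For Lipschitz data, polynomially many players suffice (Theorem~\ref{thm:informed}).

\section{Related Work}

\textbf{Mean-field games and control.} Without ambiguity, continuity is enough for asymptotic approximation \citep{saldi}. \citet{yardim} prove the rate $N^{-1/2}$ for non-expansive population dynamics, and show that expansive dynamics can slow it down by amplifying sampling noise. Our lower bound uses their mechanism. Our adversary solves a mean-field control problem, which we analyze by comparing Bellman operators as in \citet{motte}. An exponent of the same form as ours appears there.

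\textbf{Mean-field games under model uncertainty.} The closest works are \citet{wang}, \citet{langner} and \citet{liang}. The finite-horizon approximation theorem of \citet[Theorem~3.20]{langner} assumes that finite-player worst-case kernels approach the mean-field one. \citet{liang} let the adversary move the population inside the value function, and we take this idea from them. They show that continuous equilibria are approximately Nash, but leave existence open. \citet{jeloka} prove existence in a finite-horizon game where each population guards against the flows of other populations, with known transitions. \citet{delarue} study entropy-penalized uncertainty, which is a different model.

\textbf{Large games.} Equilibrium distributions and their existence proof are due to \citet{mascolell}; see \citet{carmona} for a version with finitely many players. The sampling argument in Theorem~\ref{thm:rate}(iii) follows \citet{kalai} and \citet{azrieli}. Our work lies in showing that robust Markov games fit these frameworks, although the adversary observes and controls every player separately. Using public randomization to restore existence in dynamic games goes back at least to \citet{hrr}.

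\section{Preliminaries}

A model consists of states $\mcs$, actions $\mca$, uncertainty sets $\PP(s,a,\mu)\subseteq\Delta(\mcs)$, a reward $r(s,a,s',\mu)$ and a discount factor $\gamma\in(0,1)$. Here $\mu\in\Delta(\mcs)$ is the population distribution. We write $\tv{\cdot}=\frac12\lVert\cdot\rVert_1$ for total variation and $d_H$ for the associated Hausdorff distance. The following is Assumption~1 of \citet{wang}.

\begin{assumption}\label{ass:cont}
The sets $\mcs$ and $\mca$ are finite. Each $\PP(s,a,\mu)$ is nonempty, convex and compact. Both $\PP$ (for $d_H$) and $r$ are continuous in $\mu$.
\end{assumption}

Let $\Pi=\Delta(\mca)^{\mcs}$ be the set of stationary policies, with metric $\rho(\pi,\tilde\pi)=\max_s\tv{\pi(\cdot|s)-\tilde\pi(\cdot|s)}$. It has dimension $d=|\mcs|(|\mca|-1)$. We give $\Delta(\Pi)$ the Wasserstein distance $W_1$, which makes it compact.

\textbf{$N$-player robust games.} The initial states are i.i.d.\ with law $\mu_0$. Under a profile $\bpi=(\pi^1,\dots,\pi^N)\in\Pi^N$, the players independently draw $a^j_t\sim\pi^j(\cdot|s^j_t)$. Let $\mu^N_t$ be the empirical distribution of their states. The adversary sees all states and actions and picks $p^j_t\in\PP(s^j_t,a^j_t,\mu^N_t)$ for each $j$. The next states are then drawn independently from these laws. The payoff and the Nash gap of player $i$ are
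\[
J^N_i(\bpi)=\inf_{\text{adversary}}\E\sum_{t\ge0}\gamma^t r(s^i_t,a^i_t,s^i_{t+1},\mu^N_t),
\qquad
\Gap^N_i(\bpi)=\sup_{\sigma\in\Pi}J^N_i(\sigma,\bpi^{-i})-J^N_i(\bpi).
\]
The profile is an \emph{$\varepsilon$-Nash equilibrium} if $\Gap^N(\bpi):=\max_i\Gap^N_i(\bpi)\le\varepsilon$. Its policy distribution is $m_{\bpi}=\frac1N\sum_j\delta_{\pi^j}$.

\textbf{Stationary robust MFE.} Let $V^\sigma_\mu$ be the worst-case value of $\sigma\in\Pi$ when $s_0\sim\mu$ and the population is frozen at $\mu$. In the equilibrium $(\mu^\star,\pi^\star,p^\star)$ of \citet{wang}, the policy $\pi^\star$ maximizes $\sigma\mapsto V^\sigma_{\mu^\star}$, the kernel $p^\star$ is a worst case for $\pi^\star$, and $\mu^\star$ is invariant under $(\pi^\star,p^\star)$. That paper takes $\mu_0=\mu^\star$. We allow any $\mu_0$.

\section{Flow-Robust Mean-Field Games}

We describe the population by a law $\nu\in\Delta(\Pi\times\mcs)$ of policies and states, with state marginal $\bar\nu$. A \emph{control at $\nu$} is a Borel map $(\pi,s,a)\mapsto q(\cdot|\pi,s,a)\in\PP(s,a,\bar\nu)$. It moves the population to
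\[
(\nu q)(d\pi,s')=\sum_{s,a}\nu(d\pi,s)\,\pi(a|s)\,q(s'|\pi,s,a).
\]
For bounded $F:\mcs\times\Delta(\Pi\times\mcs)\to\mathbb R$ and $\sigma\in\Pi$, define
\begin{align}
(\QQ F)(s,a,\nu)&=\inf_{p\in\PP(s,a,\bar\nu)}\ \inf_{q\text{ control at }\nu}\ \sum_{s'}p(s')\bigl[r(s,a,s',\bar\nu)+\gamma F(s',\nu q)\bigr],\label{eq:Q}\\
(\TT^\sigma F)(s,\nu)&=\sum_a\sigma(a|s)\,(\QQ F)(s,a,\nu).\nonumber
\end{align}
Thus the adversary sees the action of a tagged player, and then chooses both her transition law and the next population. The operator $\TT^\sigma$ is a $\gamma$-contraction in the supremum norm. Let $F^\sigma$ be its fixed point. The payoff and the regret of $\sigma$ against $m\in\Delta(\Pi)$ are
\[
U(\sigma,m)=\sum_s\mu_0(s)F^\sigma(s,m\otimes\mu_0),
\qquad
G(\sigma,m)=\sup_{\sigma'\in\Pi}U(\sigma',m)-U(\sigma,m).
\]

\begin{definition}
A distribution $m^\star\in\Delta(\Pi)$ is a \emph{flow-robust equilibrium} if $G(\pi,m^\star)=0$ for all $\pi\in\supp m^\star$.
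\end{definition}

\section{Solvability of Flow-Robust MFGs}

\begin{theorem}[Existence]\label{thm:exist}
Under Assumption~\ref{ass:cont}, for every $\mu_0$ the functions $U$ and $G$ are continuous and a flow-robust equilibrium exists.
\end{theorem}

The payoff $U(\cdot,m)$ need not be quasi-concave, because the adversary can react to past actions that a stationary policy has forgotten. For this reason the fixed point is taken in $\Delta(\Pi)$. The proof is in Appendix~\ref{app:limit}.

\section{Approximation of Finite-Player Robust Games}

The results of this section are proved in Appendices~\ref{app:asym} and~\ref{app:rate}.

\subsection{Asymptotic Approximation}

Our main theorem shows that the flow-robust game is the limit of the finite games.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:cont}, the following hold.
\begin{enumerate}[label=(\roman*)]
\item As $N\to\infty$, uniformly in $\mu_0$, $\bpi\in\Pi^N$ and $i$,
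\[
J^N_i(\bpi)-U(\pi^i,m_{\bpi})\to0
\qquad\text{and}\qquad
\Gap^N_i(\bpi)-G(\pi^i,m_{\bpi})\to0 .
\]
\item Let $m^\star$ be a flow-robust equilibrium. If $\bpi_N\in(\supp m^\star)^N$ and $m_{\bpi_N}\to m^\star$, then $\Gap^N(\bpi_N)\to0$. In particular, this holds almost surely when the policies are drawn independently from $m^\star$.
\item Conversely, if $\Gap^N(\bpi_N)\to0$, then every limit point of $(m_{\bpi_N})$ is a flow-robust equilibrium.
\end{enumerate}
\end{theorem}

One might hope for the same guarantee with all players using one stationary policy. No equilibrium notion can provide it, even if the policy and the initial law may depend on $N$.

\begin{theorem}\label{thm:sym}
Let $\gamma\in[0.9,1)$. There is a model with five states, two actions, uncertainty sets independent of $\mu$ and rewards affine in $\mu$, and there is an $N_0$, such that
\[
\Gap^N(\pi,\dots,\pi)>1\qquad\text{for all }N\ge N_0,\ \pi\in\Pi\text{ and }\mu_0\in\Delta(\mcs).
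\]
For every $\mu_0$, this model has a flow-robust equilibrium with two atoms.
\end{theorem}

\subsection{Non-Asymptotic Approximation}

For rates we use a condition on the model data only.

\begin{assumption}\label{ass:lip}
There are $L_r,L_P>0$ such that, for all arguments,
\[
|r(s,a,s',\mu)-r(s,a,s',\tilde\mu)|\le L_r\tv{\mu-\tilde\mu},
\qquad
d_H\bigl(\PP(s,a,\mu),\PP(s,a,\tilde\mu)\bigr)\le L_P\tv{\mu-\tilde\mu}.
\]
\end{assumption}

Put $\Lambda=1+L_P$ and $\theta=\log(1/\gamma)/\log\Lambda$. As $x\downarrow0$,
\[
\psi(x):=\sum_{t\ge0}\gamma^t\min\{1,\Lambda^tx\}=
\begin{cases}
O(x),&\gamma\Lambda<1,\\
O(x\log(1/x)),&\gamma\Lambda=1,\\
O(x^\theta),&\gamma\Lambda>1,
\end{cases}
\]
as one sees by splitting the sum where $\Lambda^tx$ reaches $1$. Below, $C$ denotes constants that depend only on $|\mcs|$, $|\mca|$, $\gamma$, $\lVert r\rVert_\infty$, $L_r$ and $L_P$.

\begin{theorem}\label{thm:rate}
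Under Assumptions~\ref{ass:cont} and~\ref{ass:lip}, the following hold for all $N\ge2$.
\begin{enumerate}[label=(\roman*)]
\item Let $m^\star$ be a flow-robust equilibrium supported on $K$ policies. Assign each such policy $\pi$ to $Nm^\star(\{\pi\})$ players, rounded up or down. The resulting profile has $\Gap^N\le C\psi(\sqrt{K/N})$.
\item For every flow-robust equilibrium $m^\star$ there is $\bpi\in(\supp m^\star)^N$ with $W_1(m_{\bpi},m^\star)\le CN^{-1/(d+2)}$ and $\Gap^N(\bpi)\le C\psi(N^{-1/(d+2)})$.
\item There is always a profile $\bpi\in\Pi^N$ with $\Gap^N(\bpi)\le C\psi\bigl(\sqrt{(\log N)/N}\bigr)$.
\end{enumerate}
The exponent in (i) is optimal. For all $\gamma$, $L_P$ and $\theta'>\theta$, there are a model with these constants, an initial law, a flow-robust equilibrium $\delta_\pi$ and a number $c_1>0$ such that, for all large $N$,
\[
\Gap^N(\pi,\dots,\pi)\ge c_1\max\{N^{-1/2},N^{-\theta'/2}\}.
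\]
\end{theorem}

If the uncertainty sets do not depend on $\mu$, we may choose $L_P$ with $\gamma\Lambda<1$. The bounds in (i) and (iii) are then $O(\sqrt{K/N})$ and $O(\sqrt{(\log N)/N})$, for every discount factor and every amount of ambiguity. This covers both the experiments and the counterexample of \citet{wang}.

We can also say exactly when the stationary robust MFE is a valid approximation.

\begin{corollary}\label{cor:mfe}
Under Assumption~\ref{ass:cont}, let $(\mu^\star,\pi^\star,p^\star)$ be a stationary robust MFE. Take $\mu_0=\mu^\star$ and put $G^\star=G(\pi^\star,\delta_{\pi^\star})$. Then $\Gap^N(\pi^\star,\dots,\pi^\star)\to G^\star$. Hence $\pi^\star$ is asymptotically Nash if and only if $G^\star=0$. If Assumption~\ref{ass:lip} also holds, then
\[
|\Gap^N(\pi^\star,\dots,\pi^\star)-G^\star|\le C\psi(N^{-1/2}),
\qquad
G^\star\le C\psi(\kappa),
\qquad
\kappa:=\max_{s,a}\diam\PP(s,a,\mu^\star).
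\]
\end{corollary}

In these terms, Assumption~2 of \citet{wang} is a sufficient condition for $G^\star=0$. The rate $N^{-1/2}$ in Theorem~4 of that paper is inherited from an assumed rate for the worst-case laws. The lower bound above shows that Lipschitz data alone cannot give this rate when $\gamma\Lambda>1$.

\section{Players Who Observe the Population}

\citet[Definition~2.2]{liang} use Borel policies $\pi(a|s,\mu)$. They call such a policy a stationary equilibrium if, when the population follows it, it is optimal for a single player from every initial pair $(s,\mu)$. They ask whether one always exists. The answer is negative even without ambiguity.

\begin{proposition}\label{prop:none}
For every $\gamma\in(0,1)$ there is a model with nine states, two actions, known deterministic transitions independent of $\mu$, and rewards affine in $\mu$, that has no such stationary equilibrium.
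\end{proposition}

This model satisfies Assumptions~2.1 and~2.2 of \citet{liang}. To obtain a positive result we add a public signal. In the \emph{informed game}, an independent uniform variable $\xi_t\in[0,1)$ is announced at the start of period $t$. A strategy may depend on all states and signals so far and on all past actions. The adversary knows all of this and also sees the current actions. Payoffs are defined as before, and a deviating player may use any strategy.

\begin{theorem}\label{thm:informed}
Let Assumption~\ref{ass:cont} hold and let $\varepsilon\in(0,1)$.
\begin{enumerate}[label=(\roman*)]
\item There are a number $N(\varepsilon)$ and a Markov strategy $\pi_t(a|s^i_t,\mu^N_t,\xi_t)$, independent of $N$, whose symmetric profile is an $\varepsilon$-Nash equilibrium of the informed game for all $N\ge N(\varepsilon)$ and all initial states.
\item If Assumption~\ref{ass:lip} also holds, the same conclusion holds with $N(\varepsilon)\le C\varepsilon^{-C}$ for a strategy $\pi_t(a|s^i_t,z_t)$ independent of $N$. Here $z_t$ is a common memory that takes at most $C\varepsilon^{-C}$ values and is computed from $(t,z_{t-1},\mu^N_t,\xi_t)$.
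\end{enumerate}
\end{theorem}

Part (i) rounds the population at random and proceeds by backward induction. Even for Lipschitz data, that argument loses a factor of order $1/\varepsilon$ in precision per period. For part (ii) we design the memory so that a small error in the population does not change the adversary's best options for the next memory state. The loss per period is then a constant factor. The proofs are in Appendix~\ref{app:informed}.

\begin{remark}\label{rem:common}
The adversary of \citet{langner} must use the same law for all players with the same state and action. All our results, except possibly Theorem~\ref{thm:informed}(ii), hold for this adversary if \eqref{eq:Q} is restricted to controls that do not depend on $\pi$ and to $p=q(\cdot|s,a)$; see Appendix~\ref{app:common}. Their finite-horizon game with Markov policies is covered by adding time to the state, multiplying the reward at time $t$ by $\gamma^{-t}$, and ending in a state with reward zero.
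\end{remark}

\section{Conclusion}

We identified the mean-field limit of robust Markov games with stationary policies. It is solvable under continuity alone, and its equilibria describe all limits of approximate Nash equilibria. We also obtained rates from the model constants, and approximate equilibria for fully informed players. We have not given an efficient algorithm for the limit game. We do not know whether the rates in Theorem~\ref{thm:rate}(ii) and (iii) are optimal, or whether the public signal in Theorem~\ref{thm:informed} can be removed.

\appendix

\section{Flow-Robust Mean-Field Games}\label{app:limit}

\subsection{Stability of the Bellman operator}

Let $M=\lVert r\rVert_\infty/(1-\gamma)$. The operators $\QQ$ and $\TT^\sigma$ preserve the bound $|F|\le M$. By compactness, $r$ and $\PP$ are uniformly continuous in $\mu$. They therefore have moduli of continuity $\omega_r$ and $\omega_P$ on $[0,\infty)$ that are bounded, continuous, concave, nondecreasing and zero at zero. For $\alpha,b\ge0$ put
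\[
c(b)=\omega_r(b)+2M\omega_P(b),\qquad
g_\alpha(b)=b+\alpha+\omega_P(b),\qquad
\Phi_\alpha(b)=\sum_{t\ge0}\gamma^t c\bigl(g_\alpha^{\circ t}(b)\bigr),
\]
where $g_\alpha^{\circ t}$ is the $t$-fold iterate. The function $\Phi$ is continuous and nondecreasing in $(\alpha,b)$, and concave in $b$. It satisfies $\Phi_0(0)=0$ and $\Phi_\alpha=c+\gamma\,\Phi_\alpha\circ g_\alpha$.

Under Assumption~\ref{ass:lip} we take $\omega_r(b)=L_r\min\{b,1\}$ and $\omega_P(b)=L_P\min\{b,1\}$. Then $g_\alpha(b)+\alpha/L_P\le\Lambda(b+\alpha/L_P)$. Since $\psi(\lambda x)\le\lambda\psi(x)$ for $\lambda\ge1$, we get
\begin{equation}\label{eq:Phipsi}
\Phi_\alpha(b)\le(L_r+2ML_P)\,\psi(b+\alpha/L_P)\le C\psi(\alpha+b).
\end{equation}

Call $\nu$ and $\tilde\nu$ \emph{$(\alpha,b)$-close} if they have a coupling $((\pi,s),(\tilde\pi,\tilde s))$ with $\E\rho(\pi,\tilde\pi)\le\alpha$ and $\Prob(s\ne\tilde s)\le b$. Say that $F$ has \emph{$\alpha$-modulus $\varphi$} if $|F|\le M$ and $|F(s,\nu)-F(s,\tilde\nu)|\le\varphi(b)$ for all $s$, all $b\ge0$ and all $(\alpha,b)$-close pairs.

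\begin{lemma}\label{lem:stab}
If $F$ has $\alpha$-modulus $\varphi$ and $\nu,\tilde\nu$ are $(\alpha,b)$-close, then
\begin{equation}\label{eq:stab}
|(\QQ F)(s,a,\nu)-(\QQ F)(s,a,\tilde\nu)|\le c(b)+\gamma\varphi(g_\alpha(b)).
\end{equation}
Consequently, $F^\sigma$ has $\alpha$-modulus $\Phi_\alpha$ for every $\alpha\ge0$, and
\begin{equation}\label{eq:Ucont}
|U(\sigma,m)-U(\tilde\sigma,\tilde m)|\le\frac{2M}{1-\gamma}\rho(\sigma,\tilde\sigma)+\Phi_{W_1(m,\tilde m)}(0).
\end{equation}
\end{lemma}

\begin{proof}
Let $\mu,\tilde\mu$ be the state marginals, so that $\tv{\mu-\tilde\mu}\le b$. Let $\mathrm{pr}_{s,a}$ be a Borel map sending each point of $\Delta(\mcs)$ to a nearest point of $\PP(s,a,\tilde\mu)$. It moves each point of $\PP(s,a,\mu)$ by at most $\omega_P(b)$.

\textbf{Step 1: matching controls.} Let $q$ be a control at $\nu$. Start from a coupling that witnesses closeness. Draw $(a,\tilde a)$ from a maximal coupling of $\pi(\cdot|s)$ and $\tilde\pi(\cdot|\tilde s)$. Then draw $(s',\tilde s')$ from a maximal coupling of $q(\cdot|\pi,s,a)$ and $\mathrm{pr}_{\tilde s,\tilde a}(q(\cdot|\pi,s,a))$. We have $\Prob((s,a)\neq(\tilde s,\tilde a))\le b+\alpha$, and hence $\Prob(s'\ne\tilde s')\le g_\alpha(b)$.

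Let $\tilde q(\cdot|\tilde\pi,\tilde s,\tilde a)$ be the conditional law of $\tilde s'$ given $(\tilde\pi,\tilde s,\tilde a)$. It is an average of points of the compact convex set $\PP(\tilde s,\tilde a,\tilde\mu)$. After a change on a null set, it is therefore a control at $\tilde\nu$. The pairs $(\pi,s')$ and $(\tilde\pi,\tilde s')$ have laws $\nu q$ and $\tilde\nu\tilde q$. These laws are thus $(\alpha,g_\alpha(b))$-close.

\textbf{Step 2: comparing values.} In \eqref{eq:Q}, replace $(\nu,p,q)$ by $(\tilde\nu,\mathrm{pr}_{s,a}(p),\tilde q)$. The bracket is bounded by $M$ and changes by at most $\omega_r(b)+\gamma\varphi(g_\alpha(b))$. The change of $p$ costs at most $2M\omega_P(b)$. Taking infima and exchanging $\nu$ and $\tilde\nu$ gives \eqref{eq:stab}.

\textbf{Step 3: the fixed point.} By \eqref{eq:stab}, $\TT^\sigma$ preserves the $\alpha$-modulus $\Phi_\alpha$. Iterating from $0$ shows that $F^\sigma$ has this modulus. The laws $m\otimes\mu_0$ and $\tilde m\otimes\mu_0$ are $(W_1(m,\tilde m),0)$-close, which gives the second term of \eqref{eq:Ucont}. The first follows from contraction and the bound $|\TT^\sigma F-\TT^{\tilde\sigma}F|\le2M\rho(\sigma,\tilde\sigma)$.
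\end{proof}

\subsection{Existence}

\begin{lemma}[\citealp{mascolell}]\label{lem:fix}
If $u:\Pi\times\Delta(\Pi)\to\mathbb R$ is continuous, then some $m\in\Delta(\Pi)$ is supported on the maximizers of $u(\cdot,m)$.
\end{lemma}

\begin{proof}
The correspondence $m\mapsto\{m':\int u(\pi,m)\,m'(d\pi)=\max_\sigma u(\sigma,m)\}$ has nonempty convex values and a closed graph. Such a correspondence on a nonempty compact convex subset of a locally convex Hausdorff space has a fixed point \citep{glicksberg}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
By \eqref{eq:Ucont}, $U$ is uniformly continuous, and hence so is $G$. Apply Lemma~\ref{lem:fix} to $U$.
\end{proof}

\section{Approximation of the $N$-Player Robust Games}\label{app:asym}

\subsection{Comparison of the Bellman operators}

Fix $\bpi$ and $i$. For $u:\mcs^N\to\mathbb R$ and a joint state $\bs$ with empirical distribution $\mu$, put
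\[
(\TT^N_iu)(\bs)=\E_{\ba\sim\bpi(\cdot|\bs)}\ \min_{p^j\in\PP(s^j,a^j,\mu),\ j\le N}\ \E_{\bs'\sim\otimes_jp^j}\bigl[r(s^i,a^i,s'^i,\mu)+\gamma u(\bs')\bigr].
\]
This is a $\gamma$-contraction, and its fixed point $u$ satisfies $J^N_i(\bpi)=\E u(\bs_0)$. This is robust dynamic programming \citep{iyengar}; the appendix of \citet{wang} proves it for this game.

Write $\nu_{\bs}=\frac1N\sum_j\delta_{(\pi^j,s^j)}$ and $F^{[N]}(\bs)=F(s^i,\nu_{\bs})$. Say that $\bpi$ has \emph{type $(K,\alpha)$} if the set $\{\pi^1,\dots,\pi^N\}$ can be partitioned into at most $K$ classes of diameter at most $\alpha$. Put $\chi_K=2\sqrt{K|\mcs||\mca|/N}$.

\begin{lemma}\label{lem:step}
Let $\bpi$ have type $(K,\alpha)$, and let $F$ have a concave nondecreasing $\alpha$-modulus $\varphi$. Then
\[
\bigl|\TT^N_i(F^{[N]})-(\TT^{\pi^i}F)^{[N]}\bigr|\le\gamma\varphi(\chi_K).
\]
\end{lemma}

\begin{proof}
We use two facts. First, if $H$ is the empirical distribution of $N$ independent variables with values in an $n$-point set, then
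\begin{equation}\label{eq:sample}
\E\tv{H-\E H}\le\tfrac12\sqrt{n/N}.
\end{equation}
This follows from Cauchy--Schwarz, because the variances of the coordinates of $H$ sum to at most $1/N$.

Second, consider laws on $\Pi\times\mcs$ with policy marginal $m_{\bpi}$. Call the induced law of (class, state) the \emph{histogram}. Two such laws are $(\alpha,b)$-close, where $b$ is the distance between their histograms. To see this, draw a common class, couple the two states maximally given the class, and then draw each policy given its class and state.

Now fix $\bs$ and write $\nu=\nu_{\bs}$.

\textbf{Upper bound.} For each action $a$, choose $(p_a,q_a)$ within $\eta>0$ of the infimum defining $(\QQ F)(s^i,a,\nu)$. When $a^i=a$, let the adversary use $p_a$ for player $i$ and $q_a(\cdot|\pi^j,s^j,a^j)$ for $j\ne i$. Condition on $a^i=a$. The next states are independent, and the mean histogram of $\nu_{\bs'}$ is within $1/N$ of the histogram of $\nu q_a$. By \eqref{eq:sample}, the expected distance between the histograms of $\nu_{\bs'}$ and $\nu q_a$ is at most $\chi_K$. Jensen's inequality gives
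\[
\E\bigl|F(s'^i,\nu_{\bs'})-F(s'^i,\nu q_a)\bigr|\le\varphi(\chi_K).
\]
Average over $a$ and let $\eta\downarrow0$.

\textbf{Lower bound.} Let $p^j=p^j(\ba)$ be any choice of the adversary. For a class $k$ and a pair $(s,a)$, let $q_{\ba}(\cdot|k,s,a)$ be the average of $p^j$ over the players with that class, state and action. If there are none, take any point of $\PP(s,a,\bar\nu)$. By convexity, $q_{\ba}$ defines a control at $\nu$.

Let $H$ be the empirical distribution of (class, state, action). Given $\ba$, the mean histogram of $\nu_{\bs'}$ and the histogram of $\nu q_{\ba}$ are, respectively,
\[
\sum_{s,a}H(k,s,a)\,q_{\ba}(s'|k,s,a)
\qquad\text{and}\qquad
\sum_{s,a}(\E H)(k,s,a)\,q_{\ba}(s'|k,s,a).
\]
Their distance is at most $\tv{H-\E H}$, however $q_{\ba}$ depends on $\ba$. Apply \eqref{eq:sample} to the actions, and then to the next states given $\ba$. This shows that
\begin{equation}\label{eq:hist}
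\text{the expected distance between the histograms of $\nu_{\bs'}$ and $\nu q_{\ba}$ is at most $\chi_K$.}
\end{equation}
So replacing $\nu_{\bs'}$ by $\nu q_{\ba}$ costs at most $\gamma\varphi(\chi_K)$. Given $\ba$, the law $\nu q_{\ba}$ is fixed and $s'^i\sim p^i$. The conditional value after the replacement is therefore at least $(\QQ F)(s^i,a^i,\nu)$. Average over $\ba$.
\end{proof}

\begin{proposition}\label{prop:compare}
If $\bpi$ has type $(K,\alpha)$, then
\begin{align*}
|J^N_i(\bpi)-U(\pi^i,m_{\bpi})|&\le\frac{\Phi_\alpha(\chi_K)}{1-\gamma},\\
|\Gap^N_i(\bpi)-G(\pi^i,m_{\bpi})|&\le\frac{2\Phi_\alpha(\chi_{K+1})}{1-\gamma}+\Phi_{1/N}(0).
\end{align*}
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:step} to $F=F^{\pi^i}$, which has $\alpha$-modulus $\Phi_\alpha$. By contraction, the fixed point of $\TT^N_i$ is within $\gamma\Phi_\alpha(\chi_K)/(1-\gamma)$ of $F^{[N]}$. By the two facts in the preceding proof, replacing $\nu_{\bs_0}$ by $m_{\bpi}\otimes\mu_0$ costs at most $\Phi_\alpha(\chi_K)$ in expectation. This gives the first bound.

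After a unilateral deviation the profile has type $(K+1,\alpha)$, and its policy distribution has moved by at most $1/N$ in $W_1$. The second bound thus follows from the first and \eqref{eq:Ucont}.
\end{proof}

\subsection{Approximate Nash equilibria}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Fix $\alpha>0$. Since $\Pi$ is compact, there is a $K$, independent of $N$, such that every profile has type $(K,\alpha)$. The bounds in Proposition~\ref{prop:compare} do not depend on $\mu_0$, $\bpi$ or $i$. As $N\to\infty$, their limits are at most $2\Phi_\alpha(0)/(1-\gamma)$. Let $\alpha\downarrow0$.

(ii) The function $G$ is uniformly continuous, and $G(\cdot,m^\star)$ vanishes on $\supp m^\star$. Hence $\max_iG(\pi^i_N,m_{\bpi_N})\to0$, and (i) applies. Empirical distributions of independent samples from $m^\star$ converge to $m^\star$ almost surely.

(iii) By (i), $\int G(\pi,m_{\bpi_N})\,m_{\bpi_N}(d\pi)\to0$. By continuity, every limit point $m$ satisfies $\int G(\pi,m)\,m(d\pi)=0$. As $G(\cdot,m)$ is continuous and nonnegative, it vanishes on $\supp m$.
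\end{proof}

\subsection{Counterexample for symmetric profiles}

\begin{proof}[Proof of Theorem~\ref{thm:sym}]
\textbf{The model.} Let $\mcs=\{0\}\cup\{\pm1\}^2$ and $\mca=\{\pm1\}$. Put $\beta(0)=0$ and $\beta(b,u)=b$. The \emph{sign} of a state--action pair is $\zeta(s,a)=a\mathbf 1_{\{s=0\}}+\beta(s)\in\{\pm1\}$. Define
\begin{gather*}
\PP(s,a)=\bigl\{p:\ p(0)=\tfrac12,\ \ p(\zeta(s,a),1)+p(\zeta(s,a),-1)=\tfrac12\bigr\},\\
f(\mu)=2\sum_{b,u}u\,\mu(b,u),\qquad h(\mu)=\sum_s\beta(s)\mu(s),\\
r(s,a,s',\mu)=f(\mu)\bigl[a\mathbf 1_{\{s=0\}}-\beta(s)\bigr]-2\beta(s)h(\mu).
\end{gather*}
A player thus remembers her sign with probability $1/2$. The adversary controls only the coordinate $u$, and actions matter only at state $0$.

\textbf{Step 1: the limit payoff.} Let $x\in[-1,1]$ be the mean action of $\sigma$ at state $0$, and let $y$ be the average of this quantity under $m$. Put $w_t=1-2^{-t}(1-\mu_0(0))$. The tagged player's sign $\zeta_t$ satisfies $\E\zeta_{t+1}=(x+\E\zeta_t)/2$, so
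\[
\E\zeta_t=e_t(x):=w_tx+2^{-t}h(\mu_0).
\]
In the same way, the population satisfies $h(\mu_{t+1})=e_t(y)/2$ under every control. Given $(s_t,a_t)$, the expected reward at time $t+1$ is
\[
\tfrac12f(\mu_{t+1})(x-\zeta_t)-\tfrac12\zeta_te_t(y).
\]
The adversary chooses $f(\mu_{t+1})\in[-1,1]$ freely after seeing $\zeta_t$, and this choice affects no other reward. The minimum of the first term is $-\frac12|x-\zeta_t|=-\frac12(1-x\zeta_t)$. Summing over time and adding the reward at time $0$ gives
\[
U(\sigma,m)=Ax^2+(B-Dy)x+(\text{terms independent of }x),
\]
where
\[
A=\frac\gamma2\sum_t\gamma^tw_t,\qquad
D=\frac\gamma2\sum_t\gamma^tw_t^2,\qquad
B=w_0f(\mu_0)+\frac\gamma2h(\mu_0)\sum_t\Bigl(\frac\gamma2\Bigr)^t(1-w_t).
\]
We have $1-2^{-t}\le w_t\le1$ and $|f(\mu_0)|\le2(1-w_0)$. Therefore
\[
A\ge D\ge\frac\gamma2\Bigl(\frac1{1-\gamma}-4\Bigr)\ge2.7,
\qquad
|B|\le\frac12+\frac23=\frac76 .
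\]

\textbf{Step 2: no shared policy is close to equilibrium.} Put $z=B-Dx$. The payoff is convex in the tagged player's mean action, so it is maximized at $1$ or $-1$. Hence
\[
G(\sigma,\delta_\sigma)=A(1-x^2)+|z|-zx .
\]
If $|x|\le3/4$, this is at least $2.7\cdot7/16>1.1$. If $|x|>3/4$, then $zx<0$ and $|z|>0.85$, so it is at least $1.75\cdot0.85>1.1$. Theorem~\ref{thm:main}(i) now gives the first claim.

\textbf{Step 3: a two-atom equilibrium.} Mix the two constant-action policies so that $y=B/D\in(-1,1)$. The linear term of $U$ then vanishes, and both policies are optimal.
\end{proof}

\section{Non-Asymptotic Finite-$N$ Approximation}\label{app:rate}

\subsection{Upper bounds}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(i) and (ii)]
Suppose that $\bpi$ uses at most $K$ policies, all in $\supp m^\star$. It has type $(K,0)$. Proposition~\ref{prop:compare}, \eqref{eq:Ucont} and \eqref{eq:Phipsi} give
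\[
\Gap^N(\bpi)\le C\psi\bigl(\sqrt{K/N}+W_1(m_{\bpi},m^\star)\bigr).
\]
In (i), rounding gives $W_1(m_{\bpi},m^\star)\le\min\{1,K/N\}\le\sqrt{K/N}$.

For (ii), let $\alpha=N^{-1/(d+2)}$. A maximal $\alpha$-separated subset of $\supp m^\star$ has $K\le C\alpha^{-d}$ points. Move the mass of $m^\star$ to nearest points of this subset and round as in (i). Then $K/N\le C\alpha^2$ and $W_1(m_{\bpi},m^\star)\le C\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(iii)]
Let $u_T=(\TT^N_i)^T0$ and $J_T(\pi^i;\bpi^{-i})=\E u_T(\bs_0)$. Then $|J_T-J^N_i|\le M\gamma^T$. The function $J_T$ is continuous and is symmetric in the opponents. As in Lemma~\ref{lem:stab}, it is $2M/(1-\gamma)$-Lipschitz in $\pi^i$.

\textbf{Step 1: one opponent has little influence.} Put $\ell_T=(L_r+2ML_P)\sum_{t<T}(\gamma\Lambda)^t$. Suppose that two configurations $(\pi^j,s^j)_{j\le N}$ agree at $j=i$ and differ in a fraction $b$ of the coordinates. We claim that their values $u_T$ differ by at most $\ell_Tb$.

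This is clear for $T=0$. For the inductive step, let the agreeing players take equal actions. Take minimizing laws $p^j$ in one configuration. In the other, choose admissible laws that are within $L_Pb$ of them for all agreeing players. Couple the next states maximally, independently over players. The new fraction $b'$ of differing coordinates has $\E b'\le\Lambda b$.

The next states of player $i$ differ with probability at most $L_Pb$, and this event costs at most $2M$. Otherwise the difference is at most $L_rb+\gamma\ell_{T-1}b'$. So the second value exceeds the first by at most $(L_r+2ML_P+\gamma\Lambda\ell_{T-1})b=\ell_Tb$. The claim follows by symmetry. In particular, changing one opponent's policy changes $J_T$ by at most $\ell_T/N$.

\textbf{Step 2: sampling.} Apply Lemma~\ref{lem:fix} to $\bar J(\sigma,m)=\int J_T(\sigma;\cdot)\,dm^{\otimes(N-1)}$. Draw $\pi^1,\dots,\pi^N$ independently from the resulting $m$. Almost surely, each $\pi^i$ maximizes $\bar J(\cdot,m)$. By Step~1 and the bounded-differences inequality \citep{mcdiarmid}, for each fixed $\sigma$ and $i$,
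\[
\Prob\bigl(|J_T(\sigma;\bpi^{-i})-\bar J(\sigma,m)|>\ell_T\eta\bigr)\le2e^{-2N\eta^2}.
\]
Let $x=\sqrt{(\log N)/N}$. Take a union bound over $i$ and over a $1/N$-net of $\Pi$ with at most $CN^d$ points. With positive probability, $|J_T(\sigma;\bpi^{-i})-\bar J(\sigma,m)|\le C(\ell_Tx+1/N)$ for all $i$ and all $\sigma\in\Pi$. For such a profile,
\[
\Gap^N(\bpi)\le C(\ell_Tx+1/N+\gamma^T).
\]
Let $T$ be the least integer with $\Lambda^Tx\ge1$. Then $x\sum_{t<T}(\gamma\Lambda)^t+\gamma^T\le\psi(x)$, and also $1/N\le x\le\psi(x)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mfe}]
The convergence and its rate follow from Proposition~\ref{prop:compare} with $(K,\alpha)=(1,0)$ and from \eqref{eq:Phipsi}.

To bound $G^\star$, let $b=\tv{\mu-\mu^\star}$. Every point of $\PP(s,a,\mu)$ is within $\omega_P(b)+\kappa$ of $p^\star(\cdot|s,a)$. Since $\mu^\star$ is invariant, every control moves $\delta_{\pi^\star}\otimes\mu$ to some $\delta_{\pi^\star}\otimes\mu'$ with $\tv{\mu'-\mu^\star}\le g_\kappa(b)$.

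Let $v_n$ be the $n$th iterate, from $0$, of the robust evaluation operator of $\sigma$ with the population frozen at $\mu^\star$. Induction on $n$, using $\Phi_\kappa=c+\gamma\Phi_\kappa\circ g_\kappa$, gives
\[
\bigl|((\TT^\sigma)^n0)(s,\delta_{\pi^\star}\otimes\mu)-v_n(s)\bigr|\le\Phi_\kappa(\tv{\mu-\mu^\star}).
\]
By robust dynamic programming, $\sum_s\mu^\star(s)v_n(s)\to V^\sigma_{\mu^\star}$. Hence $|U(\sigma,\delta_{\pi^\star})-V^\sigma_{\mu^\star}|\le\Phi_\kappa(0)$ for all $\sigma$. As $\pi^\star$ maximizes $V^\sigma_{\mu^\star}$, we get $G^\star\le2\Phi_\kappa(0)\le C\psi(\kappa)$.
\end{proof}

\subsection{Lower bound}

\begin{proof}[Proof of the last claim of Theorem~\ref{thm:rate}]
Fix $\eta\in(0,1/4)$ with $L_P\eta\le1$. Let $\mcs=\mca=\{0,1\}$ and $\mu_0(1)=\eta$. There is no ambiguity, and actions do not affect transitions. State $1$ is absorbing, and state $0$ moves to $1$ with probability $\min\{1,L_P(\mu(1)-\eta)^+\}$. The reward is $a(\mu(1)-\eta)^+$.

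In the limit game the population stays at $\mu_0$, so $U\equiv0$. Hence $\delta_\pi$ is an equilibrium, where $\pi$ always plays $0$. In the finite game, put $X_t=\mu^N_t(1)-\eta$. This process is nondecreasing, and
\[
\Gap^N(\pi,\dots,\pi)=\sum_t\gamma^t\,\E X_t^+ .
\]
By the central limit theorem, $\Prob(X_0\ge N^{-1/2})\ge c_0>0$ for large $N$.

Suppose that $N^{-1/2}\le X_t\le\eta$. Then $N(X_{t+1}-X_t)$ is conditionally binomial, with mean at least $(1-2\eta)L_PNX_t\ge L_P\sqrt N/2$. Put $\lambda=1+(1-\eta)(1-2\eta)L_P$. By Chebyshev's inequality, $X_{t+1}\ge\lambda X_t$ except with probability at most $2/(\eta^2L_P\sqrt N)$.

Let $t_N=\lceil\log(\eta\sqrt N)/\log\lambda\rceil$. A union bound over $t<t_N$ gives $\Prob(X_{t_N}\ge\eta)\ge c_0/2$ for large $N$. The terms $t=0$ and $t=t_N$ show that the gap is at least a constant times
\[
\max\bigl\{N^{-1/2},\ N^{-\log(1/\gamma)/(2\log\lambda)}\bigr\}.
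\]
Finally, $\log(1/\gamma)/\log\lambda<\theta'$ when $\eta$ is small enough.
\end{proof}

\section{Players Who Observe the Population}\label{app:informed}

\subsection{Non-existence of stationary equilibria}

\begin{proof}[Proof of Proposition~\ref{prop:none}]
Let $\mca=\{0,1\}$. The states are $\mathsf u_k$, $\mathsf v_i$ and $\mathsf w_{ij}$ for $i,j,k\in\{0,1\}$, together with an absorbing state of reward zero. Action $i$ leads from $\mathsf u_k$ to $\mathsf v_i$, and action $j$ leads from $\mathsf v_i$ to $\mathsf w_{ij}$. Each $\mathsf w_{ij}$ leads to the absorbing state. The rewards, which do not depend on the next state, are
\[
r(\mathsf u_k,i,\mu)=i\gamma^2\mu(\mathsf u_1),\qquad
r(\mathsf v_i,j,\mu)=j\bigl(\mu(\mathsf v_1)-\tfrac12\bigr),\qquad
r(\mathsf w_{ij},\cdot,\mu)=-i\bigl(\mu(\mathsf w_{01})+\mu(\mathsf w_{11})\bigr).
\]
Suppose that a stationary equilibrium exists. Start the population at $(1-\lambda)\delta_{\mathsf u_0}+\lambda\delta_{\mathsf u_1}$, where $\lambda\in(0,1)$. Let $x$ and $y$ be the fractions that play action $1$ at times $0$ and $1$. The population at time $1$ is $(1-x)\delta_{\mathsf v_0}+x\delta_{\mathsf v_1}$. So $y=y(x)$ for a function that does not depend on $\lambda$.

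A player's second action affects only her current reward. Optimality thus gives $y(x)=1$ for $x>1/2$ and $y(x)=0$ for $x<1/2$. Her first action $i$ then has value
\[
\gamma(x-\tfrac12)^++i\gamma^2(\lambda-y(x)).
\]
If $x>1/2$, action $0$ is strictly better, which forces $x=0$. If $x<1/2$, action $1$ is strictly better, which forces $x=1$. Both cases are contradictory, so $x=1/2$. Both actions are then used, so $y(1/2)=\lambda$. This cannot hold for two different values of $\lambda$.
\end{proof}

\subsection{Preparatory steps}

\textbf{Random rounding.} We use systematic sampling. Order the states, and let $P_0=0,P_1,\dots,P_{|\mcs|}=1$ be the partial sums of $\mu$. For an integer $k\ge1$ and a uniform $\xi\in[0,1)$, put
\[
[\mu]_k(s)=\bigl(\lfloor kP_s+\xi\rfloor-\lfloor kP_{s-1}+\xi\rfloor\bigr)/k .
\]
This is a point of the finite grid $\mathcal G_k=\Delta(\mcs)\cap k^{-1}\mathbb Z^{\mcs}$, and $\tv{[\mu]_k-\mu}\le|\mcs|/k$. With a common $\xi$, a union bound over the partial sums gives $\Prob([\mu]_k\ne[\tilde\mu]_k)\le|\mcs|k\tv{\mu-\tilde\mu}$. So if $|v|\le M$, the map $\mu\mapsto\E v(s,[\mu]_k)$ is $2M|\mcs|k$-Lipschitz.

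\textbf{One period.} For $\mu\in\Delta(\mcs)$, $\sigma\in\Pi$ and $h:\mcs\times\Delta(\mcs)\to[-M,M]$ that is $L$-Lipschitz in its second argument, put
\begin{align*}
R(\mu,\sigma)&=\Bigl\{\sum_{s,a}\mu(s)\sigma(a|s)q(\cdot|s,a):\ q(\cdot|s,a)\in\PP(s,a,\mu)\Bigr\},\\
Q^h(s,a;\mu,\sigma)&=\min_{p\in\PP(s,a,\mu),\ y\in R(\mu,\sigma)}\ \sum_{s'}p(s')\bigl[r(s,a,s',\mu)+\gamma h(s',y)\bigr].
\end{align*}
The set $R(\mu,\sigma)$ is compact and convex, and it is $d_H$-continuous in $\sigma$. So $Q^h$ is continuous in $\sigma$. Moreover, $Q^h(s,a;\mu,\sigma)=(\QQ F)(s,a,\delta_\sigma\otimes\mu)$ for $F(s,\nu)=h(s,\bar\nu)$. This $F$ has $\alpha$-modulus $b\mapsto Lb$ for every $\alpha$.

Suppose that the empirical distribution is $\mu$, player $i$ plays $a$, and the others use $\sigma$. This one-period profile has type $(2,0)$, and $\nu_{\bs}$ is $(1/N,0)$-close to $\delta_\sigma\otimes\mu$. Let $\mu'$ be the next empirical distribution. Since $\chi_2+1/N\le\chi_4$, Lemmas~\ref{lem:stab} and~\ref{lem:step} give
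\begin{equation}\label{eq:one}
\Bigl|\min_{\text{adversary}}\E\bigl[r(s^i,a,s'^i,\mu)+\gamma h(s'^i,\mu')\bigr]-Q^h(s^i,a;\mu,\sigma)\Bigr|\le L\chi_4 .
\end{equation}
In \eqref{eq:hist}, the state marginal of $\nu q_{\ba}$ is within $1/N$ of $R(\mu,\sigma)$. So for every move of the adversary,
\begin{equation}\label{eq:dist}
\E\operatorname{dist}\bigl(\mu',R(\mu,\sigma)\bigr)\le\chi_4 .
\end{equation}

\textbf{Verification.} Both of our strategies have the following form. At times $t<T$, the players compute a common label $z_t$ and use a rule $\sigma_t(z_t)\in\Pi$. From time $T$ on they use a fixed rule. There are functions $Q_t(s,a,z)\in[-M,M]$ such that $\sigma_t(z)(\cdot|s)$ is supported on the maximizers of $Q_t(s,\cdot,z)$. Put $v_t=\max_aQ_t$ for $t<T$, and $v_T=0$. Write $r_t$ for the reward of player $i$ at time $t$.

\begin{lemma}\label{lem:verify}
Let some histories, including all those at time $0$, be called good. Suppose that the following hold at every good history with $t<T$, for every player $i$ and every action $a$ of hers, when the others follow the strategy.
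\begin{enumerate}[label=(\alph*)]
\item The minimum of $\E[r_t+\gamma v_{t+1}(s^i_{t+1},z_{t+1})]$ over the adversary's current move is within $e$ of $Q_t(s^i_t,a,z_t)$.
\item For every move of the adversary, the next history is good with probability at least $1-e$.
\end{enumerate}
Then no player can gain more than $(2+4M)e/(1-\gamma)+4M\gamma^T$ by deviating.
\end{lemma}

\begin{proof}
Let $\tau$ be the minimum of $T$ and the first time at which the history is not good. Put $Z=\sum_{t<\tau}\gamma^tr_t+\gamma^\tau v_\tau(s^i_\tau,z_\tau)$ and $\bar v=\E v_0(s^i_0,z_0)$. If player $i$ follows the strategy, telescoping (a) gives $\E Z\ge\bar v-e/(1-\gamma)$ against every adversary. If she deviates, the adversary that uses the minimizers in (a) gives $\E Z\le\bar v+e/(1-\gamma)$. In both cases her discounted return is within $2M\gamma^\tau$ of $Z$. By (b), $\E\gamma^\tau\le\gamma^T+e/(1-\gamma)$.
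\end{proof}

\subsection{Proof of Theorem~\ref{thm:informed}}

Fix $T=O(1+\log(1/\varepsilon))$ and $e$ proportional to $\varepsilon$ so that the bound in Lemma~\ref{lem:verify} is at most $\varepsilon$. The label $z_t$ will lie in a grid $\mathcal G_{k_t}$. Once $v_{t+1}$ is defined, put
\[
h_{t+1}(s,y)=\E v_{t+1}(s,[y]_{k_{t+1}}).
\]
This function is Lipschitz in $y$ with constant $L_{t+1}=2M|\mcs|k_{t+1}$.

\begin{proof}[Proof of (i)]
Let $z_t=[\mu^N_t]_{k_t}$, computed with $\xi_t$, and call every history good. Set $k_T=1$ and work backward. Given $k_{t+1}$ and $v_{t+1}$, choose $k_t$ so large that $b=|\mcs|/k_t$ satisfies $c(b)+L_{t+1}g_0(b)\le e/2$.

Fix $z\in\mathcal G_{k_t}$. Map each $\sigma\in\Pi$ to the set of rules supported, at every $s$, on the maximizers of $Q^{h_{t+1}}(s,\cdot\,;z,\sigma)$. This correspondence has nonempty convex values and a closed graph. Kakutani's theorem gives a fixed point $\sigma_t(z)$. Put $Q_t(s,a,z)=Q^{h_{t+1}}(s,a;z,\sigma_t(z))$.

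The signal $\xi_{t+1}$ is independent of the transition at time $t$. Averaging over it turns $v_{t+1}(s^i_{t+1},z_{t+1})$ into $h_{t+1}(s^i_{t+1},\mu^N_{t+1})$. By \eqref{eq:one} and \eqref{eq:stab}, the error in (a) is at most $L_{t+1}\chi_4+e/2$. For large $N$ this is at most $e$ for all $t<T$.
\end{proof}

\begin{proof}[Proof of (ii)]
Let $n=|\mcs||\mca|$ and $\Gamma=68n\sqrt{|\mcs|}\,\Lambda$. Choose $b_T\le1$ proportional to $e$ with $c(b_T)\le e/2$. Put $b_t=\Gamma^{t-T}b_T$ and $k_t=\lceil2|\mcs|/b_t\rceil$, so that rounding at time $t$ moves a point by at most $b_t/2$. Call a history good if $\tv{\mu^N_t-z_t}\le b_t$. Set $z_0=[\mu^N_0]_{k_0}$, so that all histories at time $0$ are good.

We again work backward. Fix $t<T$ and $z\in\mathcal G_{k_t}$, and put $\eta=\Lambda b_t$ and $D=16n\eta$. Assumption~\ref{ass:lip} gives
\begin{equation}\label{eq:RH}
d_H\bigl(R(\mu,\sigma),R(z,\sigma)\bigr)\le\eta\qquad\text{whenever }\tv{\mu-z}\le b_t .
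\end{equation}

\textbf{Step 1: the decision rule.} Fix one kernel that is admissible at $z$, and let $o(\sigma)\in R(z,\sigma)$ be the point that it produces. We collapse small reachable sets to this point, continuously in $\sigma$:
\[
\lambda(\sigma)=\min\Bigl\{1,\Bigl(\frac{\diam R(z,\sigma)}D-1\Bigr)^+\Bigr\},
\qquad
\tilde R(\sigma)=o(\sigma)+\lambda(\sigma)\bigl(R(z,\sigma)-o(\sigma)\bigr).
\]
The set $\tilde R(\sigma)$ is a compact convex subset of $R(z,\sigma)$, and it is $d_H$-continuous in $\sigma$. Every point of $R(z,\sigma)$ is within $2D$ of it.

Define $\sigma_t(z)$ and $Q_t(s,a,z)$ by Kakutani's theorem as in (i), with $\tilde R(\sigma)$ in place of $R(z,\sigma)$. From now on write $\sigma=\sigma_t(z)$, $R=R(z,\sigma)$ and $\tilde R=\tilde R(\sigma)$. For each $(s,a)$, let $y_{s,a}\in\tilde R$ be the population component of a minimizer in $Q_t(s,a,z)$.

\textbf{Step 2: anchors.} Suppose that $\lambda(\sigma)>0$, so that $\diam R>D$. We choose points $x_{s,a}\in R$, called anchors, that are more than $4\eta$ apart and satisfy $\tv{x_{s,a}-y_{s,a}}\le D$. They can be chosen one at a time. Indeed, by convexity $R$ contains a segment of length $D/2=8n\eta$ that starts at $y_{s,a}$. The closed balls of radius $4\eta$ around the earlier anchors cover at most a length $8(n-1)\eta$ of this segment. If $\lambda(\sigma)=0$, then $\tilde R$ is a single point and we use no anchors.

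\textbf{Step 3: the memory update.} Suppose that $z_t=z$ and $\mu^N_{t+1}=\mu'$. Define a random point $Y\in\tilde R$ as follows. For each anchor, let $Y=y_{s,a}$ with probability
\[
\min\bigl\{1,\ (2-\tv{\mu'-x_{s,a}}/\eta)^+\bigr\}.
\]
At most one of these probabilities is positive. With the remaining probability, let $Y$ be the Euclidean projection of $\mu'$ onto $\tilde R$. Set $z_{t+1}=[Y]_{k_{t+1}}$. The two independent uniform variables needed for this update are extracted from $\xi_{t+1}$.

\textbf{Step 4: condition (a).} Put $H(s',\mu')=\E h_{t+1}(s',Y)$. The probabilities in Step~3 are $1/\eta$-Lipschitz, the projection is non-expansive in the Euclidean norm, and $L_{t+1}\le C/b_t$. So $H$ is $C/b_t$-Lipschitz in $\mu'$.

Consider a good history with $z_t=z$ and $\mu^N_t=\mu$. We claim that
\begin{equation}\label{eq:exact}
\min_{p\in\PP(s,a,z),\ \mu'\in R(\mu,\sigma)}\ \sum_{s'}p(s')\bigl[r(s,a,s',z)+\gamma H(s',\mu')\bigr]=Q_t(s,a,z).
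\end{equation}
Each vector $H(\cdot,\mu')$ is a convex combination of vectors $h_{t+1}(\cdot,y)$ with $y\in\tilde R$. This gives ``$\ge$''. By \eqref{eq:RH}, $R(\mu,\sigma)$ contains a point within $\eta$ of $x_{s,a}$, and at that point $Y=y_{s,a}$ surely. If there are no anchors, then $Y=y_{s,a}$ at every point. This gives ``$\le$''.

Replacing $z$ by $\mu$ in $\PP$ and $r$ changes the left side of \eqref{eq:exact} by at most $c(b_t)\le e/2$, and turns it into $Q^H(s,a;\mu,\sigma)$. By \eqref{eq:one}, the error in (a) is at most $e/2+C\chi_4/b_t$.

\textbf{Step 5: condition (b).} By \eqref{eq:dist} and Markov's inequality, $\mu'=\mu^N_{t+1}$ is within $\eta$ of $R(\mu,\sigma)$ except with probability at most $\chi_4/\eta$. In that case, by \eqref{eq:RH}, it is within $2\eta+2D\le34n\eta$ of $\tilde R$. Its Euclidean projection onto $\tilde R$ is then within $34n\sqrt{|\mcs|}\,\eta$ of it. If an anchor is selected instead, then $\tv{Y-\mu'}\le2\eta+D$. In both cases,
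\[
\tv{z_{t+1}-\mu'}\le34n\sqrt{|\mcs|}\,\Lambda b_t+b_{t+1}/2=b_{t+1},
\]
so the next history is good.

\textbf{Step 6: parameters.} Conditions (a) and (b) hold once $C\chi_4/b_0\le e/2$. We have $b_0=\Gamma^{-T}b_T\ge\varepsilon^C/C$, so this is the case for all $N\ge C\varepsilon^{-C}$. The number of labels at each time is at most $(k_0+1)^{|\mcs|}\le C\varepsilon^{-C}$.
\end{proof}

\section{Adversaries with a Common Kernel}\label{app:common}

We list the changes needed for Remark~\ref{rem:common}.

In Lemma~\ref{lem:stab}, take $\tilde q(\cdot|s,a)=\mathrm{pr}_{s,a}(q(\cdot|s,a))$, and draw $(s',\tilde s')$ from a maximal coupling of $q(\cdot|s,a)$ and $\tilde q(\cdot|\tilde s,\tilde a)$. The same estimates hold, and the relation $p=q(\cdot|s,a)$ is preserved.

In Lemma~\ref{lem:step}, the adversary in the upper bound now uses the single kernel $q_a$ for all players. In the lower bound, take $q_{\ba}$ to be the kernel that the adversary chooses.

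In Step~1 of the proof of Theorem~\ref{thm:rate}(iii), project the minimizing kernel at every pair $(s,a)$. In the definition of $Q^h$, let one kernel produce both $p$ and $y$.

The remaining arguments are unchanged. In particular, in Theorem~\ref{thm:sym} a common kernel already attains every value of $f(\mu_{t+1})$ in $[-1,1]$.

\end{document}
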